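\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{theo}{Theorem}
\newtheorem{corol}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{deff}{Definition}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cP}{\mathcal P}

\begin{document}

\title{\LARGE Limits of robust feedback for the sterile insect technique: the price of a near-maximal extinction rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The cost of reaching an extinction rate within $\epsilon$ of the maximal one is determined, up to constant factors as $\epsilon\to0$, for the four-compartment model of the sterile insect technique. The release rate is a static, non-negative feedback of females and sterile males. The parameters range over a box in which the mortality of sterile males is uncertain, and the slowest compartment is either the females or the aquatic phase, without a tie. Cost is measured by the worst-case overshoot and total release, and it depends on the regularity of the feedback at the origin. When the aquatic phase is slowest, any differentiable feedback achieving the rate pays at least order $\epsilon^{-2}$ in both measures, and so does the backstepping law of Cristofaro and Rossi. For directionally differentiable feedbacks, the optimal exponents are explicit functions of the uncertainty, with two thresholds. A Lipschitz feedback that oscillates on a logarithmic scale has overshoot of order $\epsilon^{-1}$ and bounded total release, and no control does better in order.
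\end{abstract}

\section{Introduction}
The sterile insect technique (SIT) fights mosquito-borne diseases by diluting the wild males with sterilized ones, so that fewer matings produce offspring. Rearing the insects is expensive, and their survival in the field is poorly known. A release policy should therefore be fast, economical and tolerant of parameter errors. This note quantifies the conflict between these requirements.

Our starting point is the work of Cristofaro and Rossi \cite{CR}. For a reduced version \cite{ADPV} of the model in \cite{SBD}, they construct a backstepping feedback of females and sterile males. Near extinction its decay rate can be brought within any $\epsilon>0$ of the female death rate, and it uses finitely many insects. Their simulations suggest that the law also works on the complete model and under parameter errors of $10\%$. Stabilizing feedbacks using other measurements are given in \cite{BCDV,AAC,Bl,Ag}. In particular, Bliman \cite{Bl} gives a law that is robust to parametric uncertainty, and observes that the natural exit rates of the wild compartments cap the speed of convergence. To our knowledge, the cost of approaching this cap has not been bounded from below.

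We determine this cost, for the complete model with uncertain parameters and for static feedbacks of the two variables used in \cite{CR}. There are three different answers, according to the behaviour of the feedback at the origin (Table~\ref{tab:main}). Take the parameter values of \cite{CR} with $\pm10\%$ uncertainty. As $\epsilon\to0$, the least overshoot has order $\epsilon^{-2}$ in a class containing the backstepping law and all smooth laws. It has order $\epsilon^{-32/19}$ among laws with directional derivatives at the origin, and $\epsilon^{-1}$ among Lipschitz laws. The least worst-case total release has order $\epsilon^{-2}$ in the first class and is bounded in the other two.

That speed is paid for by overshoot is the classical peaking phenomenon \cite{SK}. It is also known that a homogeneous system can be continuously stabilizable without admitting a continuous homogeneous stabilizer \cite{SA}; see \cite{Gr} for discontinuous feedback. Here homogeneous stabilizers exist, and we compute how much they lose.

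Section~\ref{sec:model} describes the model. The lower bounds are proved in Section~\ref{sec:lower}, and feedbacks attaining them are built in Section~\ref{sec:design}. Section~\ref{sec:numbers} evaluates the exponents for the data of \cite{CR}, and Section~\ref{sec:concl} discusses the scope of the results.

\section{Mosquito population modeling}\label{sec:model}
Let $E$, $M$, $F$ and $S$ be the densities of the aquatic phase, wild males, fertilized females and sterile males ($S$ is called $M_s$ in \cite{CR}). The complete model is
\begin{equation}\label{eq:full}
\begin{aligned}
\dot E&=\beta_EF\Big(1-\frac Ek\Big)-(\nu_E+\delta_E)E,\\
\dot M&=(1-\nu)\nu_EE-\delta_MM,\\
\dot F&=B-\delta_FF,\qquad B:=\nu\nu_EE\,\frac{M}{M+\gamma_sS},\\
\dot S&=u-\delta_sS,
\end{aligned}
\end{equation}
where
\begin{itemize}
\item $\beta_E,\nu_E>0$ are the rates of egg laying and hatching, and $k>0$ is the capacity;
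\item $\delta_E,\delta_M,\delta_F,\delta_s>0$ are death rates;
\item $\nu\in(0,1)$ is the proportion of females at emergence;
\item $\gamma_s>0$ is the mating competitiveness of sterile males;
\item $u\ge0$ is the release rate.
\end{itemize}
We write $x=(E,M,F,S)$ and denote the maximum norm by $|x|$. Positive initial data give positive solutions.

The vector $p$ of parameters is only known to lie in a product $\cP$ of compact intervals, some of which may be points. Let $[\delta_-,\delta_+]$ be the interval for $\delta_s$, and set
\[
\Delta:=\delta_+-\delta_-,\quad a:=\min_{\cP}(\nu_E+\delta_E),\quad b:=\min_{\cP}\delta_F,\quad \mu_*:=\min\{a,b\}.
\]
\begin{ass}\label{ass}
One has $\Delta>0$ and $a\ne b$. For every $p\in\cP$,
\[
\delta_s>\delta_F,\qquad \delta_M>\mu_*,\qquad R_0:=\frac{\nu\beta_E\nu_E}{\delta_F(\nu_E+\delta_E)}>1.
\]
\end{ass}
This assumption is in force throughout. It places no further restriction on the size of the box. Two regimes are possible:
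\[
n:=1\ \text{ if } b<a\ \text{(females slowest)},\qquad n:=2\ \text{ if } a<b\ \text{(aquatic phase slowest)}.
\]
When $n=2$ we put $d:=b-a$.

Setting $E$ and $M$ at equilibrium gives the reduced model used in \cite{CR},
\begin{equation}\label{eq:red}
\dot F=g(F,S)-\delta_FF,\qquad \dot S=u-\delta_sS,\qquad
g(F,S):=\frac{\nu\nu_E\beta_E}{\alpha(F)}\,\frac{F^2}{F+\vartheta(F)S},
\end{equation}
with $g(0,0):=0$ and
\[
\alpha(F):=\frac{\beta_EF}{k}+\nu_E+\delta_E,\qquad \vartheta(F):=\frac{\gamma_s\delta_M\,\alpha(F)}{(1-\nu)\nu_E\beta_E}.
\]

\section{Lower bounds}\label{sec:lower}
By a \emph{feedback} we mean a locally Lipschitz function $\kappa:[0,\infty)^2\to[0,\infty)$ with $\kappa(0,0)=0$, applied as $u=\kappa(F,S)$. We begin with the reduced model, where the best constant in the stability estimate of \cite[Definition~1]{CR} can be found exactly.

\begin{prop}\label{prop:red}
Fix all parameters except $\delta_s\in[\delta_-,\delta_+]$, and let $0<\epsilon<\delta_F$. Consider the constants $c_0$ for which some feedback makes all non-negative solutions of \eqref{eq:red} satisfy
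\[
F^2(t)+S^2(t)\le c_0\,e^{-2(\delta_F-\epsilon)t}\big(F^2(0)+S^2(0)\big)\qquad\forall t\ge0 .
\]
Their infimum is $1+\Theta^2$, where $\Theta:=(\delta_FR_0/\epsilon-1)/\vartheta(0)$.
\end{prop}
\begin{proof}
Put $\mu=\delta_F-\epsilon$. The quotient $g/F$ is at most $\delta_FR_0/(1+\vartheta(0)S/F)$, and the difference tends to $0$ as $F\to0$, uniformly for bounded $S/F$. This upper bound equals $\epsilon$ when $S/F=\Theta$.

Suppose $c_0<1+\Theta^2$. Start from $(\tau,0)$ and let $f=e^{\mu t}F/\tau$. As long as $f\ge1$ we have $S/F\le\sqrt{c_0-1}<\Theta$. For small $\tau$, the rate $\dot f/f=g/F-\epsilon$ is then bounded below by a positive constant. Hence $f$ is unbounded, a contradiction.

Conversely, take $u=L(\Theta'F-S)_+$ with $\Theta'>\Theta$ and $L$ large. We may assume $F(0)>0$. While $S/F\le\Theta$, its derivative is at least $L(\Theta'-\Theta)-(\delta_++\delta_FR_0)\Theta$. So $S/F\ge\Theta$ from a time $O(1/L)$ on, and $e^{\mu t}F\le(1+O(1/L))F(0)$ for all $t$. Since $e^{\mu t}S$ increases only when $S<\Theta'F$, it never exceeds $\max\{S(0),(1+O(1/L))\Theta'F(0)\}$. Now let $L\to\infty$ and then $\Theta'\to\Theta$.
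\end{proof}

The number $\Theta$ is the slope at the origin of the virtual control of \cite{CR}. On the reduced model, then, convex feedbacks come arbitrarily close to the best overshoot, and uncertainty in $\delta_s$ does not increase it. Both facts can fail for the complete model, to which we now turn.

\begin{deff}[Overshoot and total release]\label{def:cost}
For a feedback $\kappa$ applied to \eqref{eq:full} and for $\mu>0$, let
\[
A(\kappa,\mu):=\sup\ \sup_{t\ge0}\frac{e^{\mu t}|x(t)|}{|x(0)|},\qquad
J(\kappa):=\sup\ \frac1{|x(0)|}\int_0^\infty u\,dt,
\]
where the outer suprema run over $p\in\cP$ and $x(0)\in(0,\infty)^4$. We say that $\kappa$ achieves the rate $\mu$ if these solutions are global and $A(\kappa,\mu)<\infty$.
\end{deff}
By continuous dependence, the resulting bounds also hold for non-negative data with $M(0)>0$. The analogues of $c_0$ and $\lambda$ in \cite{CR} are $A^2$ and $2\mu$.

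We compare three classes $\cC\subset\cD\subset\cL$. The class $\cL$ contains all feedbacks. The class $\cD$ consists of those for which the directional derivative
\[
\kappa_0(F,S):=\lim_{\tau\downarrow0}\frac{\kappa(\tau F,\tau S)}{\tau}
\]
exists for all $F,S\ge0$. The class $\cC$ consists of those for which $\kappa_0$ is also convex. It contains every feedback that is differentiable at the origin.

From now on $\mu:=\mu_*-\epsilon$, where $\epsilon>0$ is below a threshold depending only on $\cP$. The letters $c,C$ denote positive constants depending only on $\cP$, and $X\asymp Y$ means $cY\le X\le CY$. Define
\[
\Gamma:=\begin{cases}
\epsilon^{-1}& n=1,\text{ or } n=2,\ \Delta<d,\\
\epsilon^{-1}\sqrt{\log(1/\epsilon)}& n=2,\ \Delta=d,\\
\epsilon^{-2\Delta/(\Delta+d)}& n=2,\ \Delta>d,
\end{cases}
\qquad
\Lambda:=\begin{cases}
1&\Delta<\mu_*,\\
\log(1/\epsilon)&\Delta=\mu_*,\\
\Gamma^{1-\mu_*/\Delta}&\Delta>\mu_*.
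\end{cases}
\]
We shall prove that the optimal costs are those of Table~\ref{tab:main}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|}
\hline
Class $\cK$&Overshoot $A_\cK$&Total release $J_\cK$\\
\hline
$\cC$ (convex directional derivative)&$\epsilon^{-n}$&$\epsilon^{-n}$\\
$\cD$ (directionally differentiable)&$\Gamma$&$\Lambda$\\
$\cL$ (locally Lipschitz)&$\epsilon^{-1}$&$1$\\
\hline
\end{tabular}
\caption{Optimal orders of the two costs at the rate $\mu_*-\epsilon$}\label{tab:main}
\end{table}

The quantities $\Gamma$ and $\Lambda$ enter the proofs through two relations. Let $\Phi\equiv1$ if $n=1$, and
\[
\Phi(z):=\int_0^\infty e^{-d\sigma}\min\{1,e^{\Delta\sigma}/z\}\,d\sigma\qquad\text{if }n=2.
\]
The function $\Phi$ is non-increasing. For $n=2$ and $z\ge1$ it is comparable to $1/z$, $(1+\log z)/z$ or $z^{-d/\Delta}$, according as $\Delta<d$, $\Delta=d$ or $\Delta>d$. Since $\epsilon\log\Gamma\to0$, direct computation gives
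\begin{equation}\label{eq:rel}
\Gamma\asymp\epsilon^{-n}\Phi(\Gamma),\qquad
\Lambda\asymp\int_0^\infty e^{-\mu t}\min\{e^{\Delta t},\Gamma\}\,dt .
\end{equation}

For the rest of this section, fix all parameters except $\delta_s$ in such a way that $\nu_E+\delta_E=a$ and $\delta_F=b$. We test feedbacks on exponential solutions. Given $\beta>0$ and $\lambda>-\mu_*$, set
\begin{equation}\label{eq:exp}
\begin{gathered}
P(\lambda):=\frac{\nu\nu_E\beta}{(a+\lambda)(b+\lambda)},\qquad E_\lambda:=\frac{\beta}{a+\lambda},\\
M_\lambda:=\frac{(1-\nu)\nu_EE_\lambda}{\delta_M+\lambda},\qquad S_\lambda:=\frac{(P(\lambda)-1)M_\lambda}{\gamma_s}.
\end{gathered}
\end{equation}
If $P(\lambda)\ge1$, then $e^{\lambda t}(E_\lambda,M_\lambda,1,S_\lambda)$ solves the first three equations of \eqref{eq:full} with $\beta_E(1-E/k)$ replaced by $\beta$. For fixed $\beta$,
\begin{equation}\label{eq:size}
E_\lambda\asymp M_\lambda\asymp\epsilon^{1-n},\qquad S_\lambda\asymp\epsilon^{-n}\qquad\text{when }-\mu\le\lambda\le-\mu+\epsilon .
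\end{equation}

\begin{prop}\label{prop:all}
Every feedback achieving the rate $\mu$ satisfies $A\ge c/\epsilon$ and $J\ge c$.
\end{prop}
\begin{proof}
Take $\beta=\beta_ER_0^{-1/2}$, so that $P(0)>1$, and let $\lambda\in(-\mu,0]$. Start from $\tau(E_\lambda,M_\lambda,1,0)$. Since $A<\infty$, for small $\tau$ we have $\beta_E(1-E/k)\ge\beta$ at all times.

Suppose that $S(t)\le\tau S_\lambda e^{\lambda t}$ for all $t$. Then $(E,M,F)$ is a supersolution of the cooperative system with fecundity $\beta$ and sterile density $\tau S_\lambda e^{\lambda t}$. By the comparison principle \cite{Sm}, it stays above the solution with the same initial value. Thus $F\ge\tau e^{\lambda t}$, which contradicts $\lambda>-\mu$.

Hence $S(t)>\tau S_\lambda e^{\lambda t}$ at some time. Taking $\lambda=-\mu+\epsilon$ and using \eqref{eq:size} gives $A\ge c/\epsilon$. Taking $\lambda=0$ and using $\int_0^\infty u\ge\sup S$ gives $J\ge c$.
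\end{proof}

\begin{remark}
This proof does not use how the input is generated. It applies to any choice of $u\ge0$ with finite overshoot, even one that knows $p$ and $x(0)$. Letting $\epsilon\to0$ shows that no rate $\ge\mu_*$ can be achieved.
\end{remark}

The next result plays the two extreme values of $\delta_s$ against each other. A feedback in $\cD$ must compensate the mortality $\delta_+$ on a whole cone. If the true mortality is $\delta_-$, a surplus of sterile males builds up while the state crosses that cone.

\begin{theo}\label{teo:lower}
Under Assumption~\ref{ass}, let $\cK\in\{\cC,\cD,\cL\}$ and let $\epsilon$ be small. Every $\kappa\in\cK$ achieving the rate $\mu=\mu_*-\epsilon$ satisfies
\[
A(\kappa,\mu)\ge cA_\cK,\qquad J(\kappa)\ge cJ_\cK .
\]
\end{theo}
\begin{proof}
The class $\cL$ is covered by Proposition~\ref{prop:all}, so let $\kappa\in\cD$. If $x$ solves the closed loop, then $x/\tau$ solves it with capacity $k/\tau$ and feedback $\kappa(\tau\,\cdot)/\tau$. These feedbacks are equi-Lipschitz on bounded sets, so they converge locally uniformly to $\kappa_0$, which is Lipschitz and positively homogeneous of degree one. Call \emph{limit system} the closed loop with $k=\infty$ and $u=\kappa_0$. By continuous dependence, its non-negative solutions with $M(0)>0$ satisfy
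\[
|x(t)|\le Ae^{-\mu t}|x(0)|,\qquad\int_0^\infty u\,dt\le J|x(0)|.
\]

\emph{Step 1: the mortality $\delta_+$.} Use \eqref{eq:exp} with $\beta=\beta_E$. Let $\lambda_0>0$ solve $P(\lambda_0)=1$, and consider
\[
G(\lambda):=\kappa_0(1,S_\lambda)-(\delta_++\lambda)S_\lambda,\qquad\lambda\in[-\mu,\lambda_0].
\]
A zero $\lambda>-\mu$ of $G$ would give a solution of the limit system, with $\delta_s=\delta_+$, proportional to $e^{\lambda t}$. This is impossible. As $G(\lambda_0)=\kappa_0(1,0)\ge0$, we get $G\ge0$ on the whole interval. Moreover $S_\lambda$ takes every value between $0$ and $\Sigma:=S_{-\mu}\asymp\epsilon^{-n}$. By homogeneity,
\begin{equation}\label{eq:cone}
\kappa_0(F,S)\ge(\delta_+-\mu)S\qquad\text{whenever }S\le\Sigma F .
\end{equation}

\emph{Step 2: the mortality $\delta_-$.} Take the limit system with $\delta_s=\delta_-$ and $x(0)=(1,1,1,1)$. Put $f=e^{\mu t}F$ and $s=e^{\mu t}S$, and let $T$ be the first time at which $s=\Sigma f$. By \eqref{eq:cone},
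\begin{equation}\label{eq:grow}
\dot s\ge\Delta s\qquad\text{up to time }T .
\end{equation}
Since $s\le A$, the time $T$ is finite. With $\bar s:=s(T)$ we have $T\le\Delta^{-1}\log\bar s$.

We claim that $\bar s\ge c\Gamma$. We may assume $\bar s\le\Gamma$, so that $\epsilon T\le1$. If $n=1$, then $f(T)\ge e^{-\epsilon T}\ge c\Phi(\bar s)$. If $n=2$, then $E\ge e^{-at}$ and $M\ge ce^{-at}$, so $e^{\mu t}E$ and $e^{\mu t}M$ are at least $c$ on $[0,T]$. As $s\ge1$ there, we obtain $\dot f\ge c/s-(d+\epsilon)f$. By \eqref{eq:grow}, $s(T-\sigma)\le\bar se^{-\Delta\sigma}$, and therefore
\[
f(T)\ge ce^{-dT}+\frac c{\bar s}\int_0^Te^{(\Delta-d)\sigma}\,d\sigma\ge c\Phi(\bar s).
\]
In both cases, \eqref{eq:rel} gives $\bar s=\Sigma f(T)\ge c\epsilon^{-n}\Phi(\Gamma)\ge c\Gamma$. This proves the claim, and $A\ge c\Gamma$ follows.

Next, $S\ge e^{(\Delta-\mu)t}$ on $[0,T]$, while $\int_T^\infty S\ge S(T)/\delta_-\ge c\Gamma e^{-\mu T}$. So $\int_0^\infty S\ge c\Lambda$ by \eqref{eq:rel}, and
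\[
J\ge\int_0^\infty u\,dt=\delta_-\int_0^\infty S\,dt-1\ge c\Lambda-1 .
\]
Together with $J\ge c$, this yields $J\ge c\Lambda$.

\emph{Step 3: convexity.} Let $\kappa\in\cC$ and $h(r):=\kappa_0(r,1)-\delta_-+\mu$. The solution starting from $(0,1,0,1)$ has $e^{\mu t}S=e^{h(0)t}$, so $h(0)\le0$. By \eqref{eq:cone}, $h(1/\Sigma)\ge\Delta$. Convexity now gives $h(r)\ge\Delta\Sigma r$ for $r\ge1/\Sigma$. Along the solution of Step~2, it follows that $\dot s\ge\Delta\Sigma f$ on $[0,T]$. Also $f\ge c$ on $[0,1]$. If $T\ge1$ we deduce $s(1)\ge c\Sigma$, and if $T<1$ we have $s(T)=\Sigma f(T)\ge c\Sigma$. Thus $\sup S\ge c\Sigma$, which gives $A\ge c\epsilon^{-n}$ and $J\ge\sup S-1\ge c\epsilon^{-n}$.
\end{proof}

\begin{corol}\label{cor:back}
The non-negative backstepping law of \cite[Theorem~2]{CR} belongs to $\cC$, for all admissible gains and nominal parameters. Under Assumption~\ref{ass} and for small $\epsilon$, any tuning of it that achieves the rate $\mu_*-\epsilon$ therefore has $A\ge c\epsilon^{-n}$ and $J\ge c\epsilon^{-n}$.
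\end{corol}
\begin{proof}
The law is built from a smooth virtual control $S^*(F)$ with $S^*(0)=0$, $(S^*)'(0)>0$ and $g(F,S^*(F))=\hat\epsilon F$, where $\hat\epsilon>0$ is a design parameter. Its two truncations preserve local Lipschitz continuity and are inactive near the origin. There it reads, with nominal parameters and gains $\eta,\varrho>0$,
\[
(\delta_s-\eta)S+\eta S^*(F)-\varrho\,\pi(F,S)+(S^*)'(F)\big(g(F,S)-\delta_FF\big),
\]
where
\[
\pi(F,S)=F\,\frac{g(F,S)-g(F,S^*(F))}{S-S^*(F)}=-\frac{\hat\epsilon\,\vartheta(F)F^2}{F+\vartheta(F)S}.
\]
Hence $\kappa_0$ is a linear function plus a positive multiple of $F^2/(F+\vartheta(0)S)$, which is convex.
\end{proof}

\section{Feedback design}\label{sec:design}
We now show that all six entries of Table~\ref{tab:main} are attained. As in \cite{BCDV,AAC,Bl}, the aim is to keep the sterile males abundant relative to the wild population. Since $E$ and $M$ are not measured, we first need to know that a small value of $F$ cannot hide a large birth rate. Put
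\[
W:=E+F,\qquad N:=E+F+M,\qquad r:=F/S .
\]
The next two lemmas hold for every $p\in\cP$, every input $u\ge0$ and every positive solution of \eqref{eq:full}.

\begin{lemma}\label{lem:births}
For $t\ge1$,
\begin{equation}\label{eq:births}
cB\le\frac{WN}{N+S}\le CF .
\end{equation}
In particular, $\dot F/F\le C_0$ for $t\ge1$, where $C_0>0$ depends only on $\cP$.
\end{lemma}
\begin{proof}
The first inequality is immediate. For the second, note that $\dot W\le CW$, $\dot N\le CN$ and $\dot S\ge-CS$. So for $\tau\in[t-1,t]$,
\[
W(\tau)\ge cW(t),\qquad N(\tau)\ge cN(t),\qquad S(\tau)\le CS(t).
\]
If $F(\tau)\ge E(\tau)$ for one such $\tau$, then $F(t)\ge cF(\tau)\ge cW(t)$ and we are done. Otherwise $E\ge W/2$ on the whole interval, and $\dot M\ge cN-CM$ there. It follows that $M\ge cN(t)$ on $[t-\frac12,t]$. On this half interval $B\ge cW(t)N(t)/(N(t)+S(t))$, and integrating the equation for $F$ concludes the proof.
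\end{proof}

We next choose a norm adapted to the slowest compartment. With $\beta_+:=\max_\cP\beta_E$ and a small $\theta>0$, let
\[
\begin{array}{lll}
v:=F,& V:=\max\{v,\theta E,\theta^2M\}&\text{if }n=1,\smallskip\\
v:=E+\beta_+F/d,& V:=\max\{v,\theta M\}&\text{if }n=2 .
\end{array}
\]
Then $V\asymp N$. Put $y:=V/S$, and call a time \emph{slow} if $V=v$ at that time.

\begin{lemma}\label{lem:norm}
There are $\theta,\omega>0$, depending only on $\cP$, such that almost everywhere $\dot V/V\le C$ and
\[
\dot V/V\le-\mu_*+Cy\ \text{ at slow times},\qquad \dot V/V\le-\mu_*-\omega\ \text{ at other times}.
\]
At slow times $t\ge1$ with $r\le1$, one has $y\le Cr^{1/n}$.
\end{lemma}
\begin{proof}
In both regimes $\dot v\le-\mu_*v+CB$, and $B\le CV\min\{1,y\}$. This gives the derivative bounds at slow times.

Choose $\omega$ with $\mu_*+2\omega\le\min_\cP\delta_M$ and, if $n=1$, with $\mu_*+2\omega\le a$. When the maximum defining $V$ is attained by the term in $M$, we have $E\le\theta M$, so $\dot M/M\le C\theta-\mu_*-2\omega$. When $n=1$ and it is attained by $\theta E$, we have $F\le\theta E$, and $\dot E/E$ obeys the same bound. Here $C$ does not depend on $\theta$, and we take $C\theta\le\omega$.

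At a slow time, $y=r$ if $n=1$. If $n=2$, then $W\asymp N\asymp V$, and \eqref{eq:births} gives $y^2/(1+y)\le Cr$. For $r\le1$ this implies $y\le C\sqrt r$.
\end{proof}

We can now define the feedbacks. Fix $q\in(0,1)$, with $(1-q)a\le d/2$ if $n=2$. For small constants $r_0,\rho\in(0,1)$ to be chosen, put
\[
L:=\delta_++C_0,\qquad K:=\frac{L+1}{r_0},\qquad r_\epsilon:=\rho\epsilon^n,
\]
\[
\chi(z):=\min\{1,(2z-1)_+\},\qquad\psi(\xi):=\min\{1,2(\cos\xi)_+\},
\]
and
\begin{align}
\kappa_\cL&:=K(2F-r_0S)_++\chi(r/r_\epsilon)\,L\,\psi\big(\log(S/F^q)\big)\,S,\label{eq:kL}\\
\kappa_\cD&:=K(2F-r_0S)_++\chi(r/r_\epsilon)\big(\delta_+-\mu+\min\{r,1\}^{1/8}\big)S,\label{eq:kD}\\
\kappa_\cC&:=\big(2K+(\delta_++1)/r_\epsilon\big)F .\label{eq:kC}
\end{align}
The second terms in \eqref{eq:kL} and \eqref{eq:kD} are extended by zero to the axes. They are continuous, vanish for $S/F\ge2/r_\epsilon$, and have bounded partial derivatives. Thus all three laws are non-negative and globally Lipschitz. The second is homogeneous and the third is linear, so $\kappa_\cK\in\cK$ in each case. Since $\chi(z)\le z$, we also have $\kappa_\cC\ge\kappa_\cD$.

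The law \eqref{eq:kD} offsets the mortality of sterile males by a term proportional to $S$, as do the laws of \cite{CR,Bl}. The law \eqref{eq:kL} instead traps the state between two curves of the form $S=\mathrm{const}\cdot F^q$, whatever $\delta_s$ is. Along such curves $S$ decreases with $F$, while $S/F$ increases. To make this precise, let
\[
\xi:=\log(S/F^q),\qquad\text{so that}\qquad\dot\xi=u/S-\delta_s-q\dot F/F .
\]
For $j=0,1$, fix a smooth non-decreasing function $\Xi_j$ such that $\Xi_j(\xi)-\xi$ is $2\pi$-periodic and $\Xi_j'$ vanishes outside $\{\psi=j\}$. Under $u=\kappa_\cL$,
\begin{align}
&\tfrac d{dt}\Xi_1(\xi)\ge-C\ \text{ if }t\ge1,\qquad \tfrac d{dt}\Xi_1(\xi)\ge0\ \text{ if }t\ge1\text{ and }r\ge r_\epsilon,\label{eq:up}\\
&\tfrac d{dt}\Xi_0(\xi)\le0\ \text{ if }r\le r_0/2 .\label{eq:down}
\end{align}
Indeed, $\dot\xi\ge u/S-L$ for $t\ge1$, and $u/S\ge L$ when $\psi=1$ and $r\ge r_\epsilon$. When $\psi=0$ and $r\le r_0/2$ we have $u=0$, so $\dot\xi\le-\delta_s+q\delta_F\le0$.

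\begin{prop}\label{prop:wild}
The constants $r_0,\rho$ can be chosen, depending only on $\cP$, so that each of the laws \eqref{eq:kL}--\eqref{eq:kC} gives
\[
N(t)\le Ce^{-\mu t}N(0)\qquad\forall t\ge0,
\]
for all small $\epsilon$, all $p\in\cP$ and all positive initial data.
\end{prop}
\begin{proof}
Solutions are global because the feedbacks grow at most linearly. In this proof, $c$ and $C$ do not depend on $r_0$, $K$ or $\rho$, and derivatives are taken almost everywhere.

If $t\ge1$ and $r\ge r_0$, then $u\ge KF$, and
\[
\frac d{dt}\frac1r=\frac uF-\frac1r\Big(\delta_s+\frac{\dot F}F\Big)\ge K-\frac L{r_0}=\frac1{r_0}.
\]
Hence $r\le r_0$ for $t\ge2$. Since $N\le CN(0)$ on $[0,2]$, we consider only $t\ge2$.

We claim that, for small $r_0$, there is a positive locally Lipschitz function $\zeta(t)$ such that
\begin{itemize}
\item[(i)] $\dot\zeta/\zeta\le C$;
\item[(ii)] $cy\le\zeta\le Cr^{1/n}$ at slow times;
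\item[(iii)] $\dot\zeta/\zeta\le-\frac12r^{1/8}$ at slow times with $r\ge r_\epsilon$.
\end{itemize}
For $\kappa_\cD$ and $\kappa_\cC$ take $\zeta=y$. Then (i) and (ii) follow from Lemma~\ref{lem:norm}. In the situation of (iii) we have $\dot S/S\ge-\mu+r^{1/8}$, so $\dot\zeta/\zeta\le C\sqrt r-r^{1/8}$, which suffices when $r_0$ is small.

For $\kappa_\cL$ put $\ell:=1+(n-1)q$ and define $\zeta$ by
\[
\zeta^\ell:=V^{1-q}e^{-\Xi_1(\xi)}\asymp y^{1-q}r^q .
\]
Property (i) follows from \eqref{eq:up} and Lemma~\ref{lem:norm}. At slow times $y^n\le Cr$, so $cy^\ell\le\zeta^\ell\le Cr^{\ell/n}$, which is (ii). In the situation of (iii), \eqref{eq:up} gives $\ell\dot\zeta/\zeta\le(1-q)(-\mu_*+C\sqrt r)$, which again suffices. The claim is proved.

By (ii) and Lemma~\ref{lem:norm}, there is $C_1$ with $\dot V/V\le-\mu_*+C_1\zeta$ at slow times. Consider the Lyapunov function
\[
U:=\mu t+\log V+\iota H,\qquad H:=\sqrt{\min\{1,\max\{\zeta,\epsilon/C_1\}\}}.
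\]
By (i) we can fix $\iota>0$, depending only on $\cP$, such that $\iota\dot H\le\omega$. Then $\dot U\le0$ at times that are not slow. At slow times with $\zeta\le\epsilon/C_1$ we have $\dot H=0$ and $\dot U\le-\epsilon+C_1\zeta\le0$.

Consider finally a slow time with $\zeta>\epsilon/C_1$. By (ii), $\zeta\le C\sqrt{r_0}<1$ and $r\ge c\zeta^n$. Thus $r\ge c\zeta^2$, and also $r\ge r_\epsilon$ if $\rho$ is small. Now (iii) gives
\[
\dot U\le C_1\zeta-\tfrac\iota4\,\zeta^{1/2}r^{1/8}\le C_1\zeta-c\,\zeta^{3/4}\le0,
\]
provided $r_0$ is small. So $U$ is non-increasing. As $0\le H\le1$, the proposition follows.
\end{proof}

The wild population therefore has an overshoot bounded independently of $\epsilon$. It remains to count the sterile males.

\begin{theo}\label{teo:upper}
Under Assumption~\ref{ass}, let $\cK\in\{\cC,\cD,\cL\}$ and let $\epsilon$ be small. The feedback $\kappa_\cK$ achieves the rate $\mu=\mu_*-\epsilon$, and
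\[
A(\kappa_\cK,\mu)\le CA_\cK,\qquad J(\kappa_\cK)\le CJ_\cK .
\]
Hence both bounds of Theorem~\ref{teo:lower} are sharp, and in each class one feedback attains them together.
\end{theo}
\begin{proof}
Put $(f,s):=e^{\mu t}(F,S)/|x(0)|$. By Proposition~\ref{prop:wild}, it is enough to bound $s$ in order to bound $A$. Once $s$ is bounded, we have $\int_0^\infty u\le\delta_+\int_0^\infty S$. The same proposition gives
\begin{equation}\label{eq:f}
f\le C,\qquad\text{and}\qquad\dot f\le\frac C{1+s}-df\quad\text{if }n=2 .
\end{equation}
For $\kappa_\cD$ and $\kappa_\cL$, the input vanishes when $r\le r_\epsilon/2$, and then $\dot s<0$. For these two laws,
\begin{equation}\label{eq:max}
\dot s\ge0\quad\Longrightarrow\quad s\le C\epsilon^{-n}f .
\end{equation}

\emph{The law $\kappa_\cC$.} Here $\dot s\le C\epsilon^{-n}-(\delta_--\mu_*)s$. So $s\le C\epsilon^{-n}$, and both bounds follow.

\emph{The law $\kappa_\cD$.} We have
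\[
\dot s\le\Delta s+f^{1/8}s^{7/8}+2Kf\le\Delta(1+s)+C_2(1+s)^{7/8}
\]
for a constant $C_2$. The function $z:=((1+s)^{1/8}+C_2/\Delta)^8$ therefore satisfies $\dot z\le\Delta z$ and $1+s\le z\le C(1+s)$. In particular,
\[
s(t)\le Ce^{\Delta t},\qquad z(t-\sigma)\ge\max\{1,s(t)e^{-\Delta\sigma}\}\quad(0\le\sigma\le t).
\]
If $n=2$, integrating \eqref{eq:f} gives
\[
f(t)\le e^{-dt}+C\int_0^te^{-d\sigma}\min\{1,e^{\Delta\sigma}/s(t)\}\,d\sigma\le C\Phi(s(t)).
\]
The term $e^{-dt}$ is absorbed because $e^{\Delta\sigma}/s(t)\ge c$ for $\sigma\ge t$. If $n=1$, the bound $f\le C\Phi(s)$ is already in \eqref{eq:f}.

By \eqref{eq:max} and \eqref{eq:rel}, whenever $\dot s\ge0$ and $s\ge\Gamma$ we have $s\le C\epsilon^{-n}\Phi(\Gamma)\le C\Gamma$. Thus $s\le C\min\{e^{\Delta t},\Gamma\}$ at all times. This gives $A\le C\Gamma$ and, by \eqref{eq:rel}, $J\le C\Lambda$.

\emph{The overshoot of $\kappa_\cL$.} If $n=1$, then \eqref{eq:f} and \eqref{eq:max} give $s\le C/\epsilon$. If $n=2$, let $Z:=fs\,e^{\Xi_0(\xi)-\xi}\asymp fs$. Up to an additive constant,
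\[
\log Z=\Xi_0(\xi)+(1+q)\log f+(1-q)\mu t .
\]
When $Z$ is large, $r=f^2/(fs)\le r_0/2$. Then \eqref{eq:down}, \eqref{eq:f} and the choice of $q$ yield
\[
\frac{\dot Z}Z\le(1+q)\Big(\frac C{fs}-d\Big)+(1-q)a\le\frac CZ-\frac d2<0 .
\]
Hence $fs\le C$ at all times. By \eqref{eq:max}, $\dot s\ge0$ implies $s^2\le C\epsilon^{-2}$, so $s\le C/\epsilon$.

\emph{The total release of $\kappa_\cL$.} We prove that
\begin{equation}\label{eq:S}
S(t)\le Ce^{-q\mu_*t/2}\,|x(0)|\qquad\forall t\ge0,
\end{equation}
which gives $J\le C$. Let $s_0$ be a large constant. If $s(t)\le s_0$, then \eqref{eq:S} is clear. Otherwise let $t_1<t$ be the last time before $t$ at which $s=s_0$. Since $\dot s\le C(1+s)$, we have $t_1\ge1$ for large $s_0$.

On $[t_1,t]$, Proposition~\ref{prop:wild} gives $N/S\le C/s_0$. For large $s_0$ this implies $N\le S$, $r\le r_0/2$ and
\[
\dot E\le\beta_+F-aE,\qquad\dot F\le(C/s_0)E-bF .
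\]
The largest eigenvalue of this linear cooperative system tends to $-\mu_*$ as $s_0\to\infty$. Fix $s_0$ so that it is below $-\frac34\mu_*$. Using also $\dot M\le CW-\mu_*M$ and $s\ge s_0$, we get, for $0\le\sigma\le t-t_1$,
\[
\frac{W(t_1+\sigma)}{W(t_1)}\le Ce^{-3\mu_*\sigma/4},\quad
\frac{N(t_1+\sigma)}{N(t_1)}\le Ce^{-3\mu_*\sigma/4},\quad
\frac{S(t_1+\sigma)}{S(t_1)}\ge e^{-\mu_*\sigma}.
\]
Now $B\le CWN/S$, and $WN/S\le CF$ at time $t_1$ by Lemma~\ref{lem:births}. Consequently $B(t_1+\sigma)\le CF(t_1)e^{-\mu_*\sigma/2}$. Since $\delta_F\ge\mu_*$, we deduce $F(t)\le CF(t_1)e^{-\mu_*(t-t_1)/2}$. Finally, \eqref{eq:down} gives $\xi(t)\le\xi(t_1)+C$, that is,
\[
S(t)\le CS(t_1)\Big(\frac{F(t)}{F(t_1)}\Big)^q\le C|x(0)|\,e^{-\mu t_1}e^{-q\mu_*(t-t_1)/2}.
\]
As $\mu\ge\mu_*/2$, this proves \eqref{eq:S}.
\end{proof}

\begin{remark}
This section uses only pointwise bounds on the parameters. The upper bounds of Theorem~\ref{teo:upper} thus remain valid when $p$ varies continuously in time inside $\cP$. The lower bounds need only two constant parameter vectors, differing in $\delta_s$ alone.
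\end{remark}

\section{A numerical case}\label{sec:numbers}
The nominal values in \cite{CR} are $\beta_E=10$, $\gamma_s=1$, $\nu=0.49$, $\nu_E=0.005$, $\delta_E=0.03$, $\delta_M=0.1$, $\delta_F=0.04$ and $\delta_s=0.12$. Let each parameter vary by a relative amount $\pm w$, with $0<w\le0.2$. Assumption~\ref{ass} then holds with $n=2$ and
\[
\mu_*=0.035(1-w),\qquad d=0.005(1-w),\qquad\Delta=0.24\,w .
\]
The class $\cD$ has the optimal order of overshoot exactly when $w<1/49\approx2.0\%$. It allows a total release bounded in $\epsilon$ exactly when $w<7/55\approx12.7\%$. Table~\ref{tab:num} shows one value of $w$ from each range.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$w$&$\cC$&$\cD$&$\cL$\\
\hline
$1\%$&$(\epsilon^{-2},\epsilon^{-2})$&$(\epsilon^{-1},1)$&$(\epsilon^{-1},1)$\\
$10\%$&$(\epsilon^{-2},\epsilon^{-2})$&$(\epsilon^{-32/19},1)$&$(\epsilon^{-1},1)$\\
$20\%$&$(\epsilon^{-2},\epsilon^{-2})$&$(\epsilon^{-24/13},\epsilon^{-10/13})$&$(\epsilon^{-1},1)$\\
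\hline
\end{tabular}
\caption{Optimal orders of (overshoot, total release) for the data of \cite{CR}}\label{tab:num}
\end{table}

\section{Conclusions and discussion}\label{sec:concl}
Under Assumption~\ref{ass}, a static feedback of females and sterile males can stabilize the complete model, globally and robustly, at every rate below $\mu_*$. In order of magnitude as $\epsilon\to0$, it can do so as cheaply as a controller that knows all states and parameters. No tuning of the backstepping law of \cite{CR}, and no smooth law, has this property. If $\Delta\ge\mu_*$, or if $n=2$ and $\Delta\ge d$, then no family of laws with directional derivatives at the origin has it either.

Our costs are worst cases over the initial data, and the lower bounds come from data close to extinction. They do not describe the particular campaign that starts at the persistence equilibrium. The constants have not been optimized, so the results do not rank the laws at a given moderate $\epsilon$. We have also assumed exact, continuous measurements. The effect of noise and sampling on \eqref{eq:kL} remains to be studied, as does the resonant case $a=b$.

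\end{document}
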